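# Bi-nested, Hilbert and First-Order Proofs for Intuitionistic K: A Non-elementary Speed-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the standard translation, the intuitionistic modal logic **IK** has the same theorems as a fragment of intuitionistic first-order logic. We show that it does not have the same short proofs. We construct formulas $A_K$ of size $O(K^2)$ whose translations have first-order proofs, with cut, of size $2^{O(K)}$. Every proof of $A_K$ in the bi-nested calculus of Gao, Girlando and Olivetti has height greater than a tower of $K-1$ twos. Modal lemmas do not close this gap: we prove that a Hilbert proof in **IK** with $n$ distinct subformulas can be replaced by a cut-free bi-nested proof of size five-fold exponential in $O(n)$, whatever its modal depth. Hence the Hilbert proofs of $A_K$ also have non-elementary size.

## 1 Introduction

Among the intuitionistic counterparts of the modal logic **K**, Fischer Servi's **IK** [3] is distinguished by its relation to predicate logic. A formula is a theorem of **IK** exactly when its standard translation is provable in intuitionistic first-order logic. This is the last of Simpson's criteria for an intuitionistic modal logic [17].

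Besides its Hilbert system $\mathcal H_{\mathbf{IK}}$, the logic has labelled [17], nested [11,20] and fully labelled [12] cut-free calculi. Gao, Girlando and Olivetti [5] introduced a bi-nested calculus $\mathbf C_{\mathbf{IK}}$ and studied translations into it. They proposed investigating the relative efficiency of calculi for **IK** and the complexity of their proof-search procedure.

We ask how much shorter proofs can become if we leave $\mathbf C_{\mathbf{IK}}$ for either of the two systems that define the logic. Write $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. We prove the following.

1. *First-order lemmas give a non-elementary gain.* There are formulas $A_K$ with first-order proofs of size $2^{O(K)}$ whose $\mathbf C_{\mathbf{IK}}$-proofs all have height greater than $\exp_{K-1}(1)$ (Theorems 1 and 2).
2. *Modal lemmas give at most an elementary gain.* An $\mathcal H_{\mathbf{IK}}$-proof with $n$ distinct subformulas can be replaced by a $\mathbf C_{\mathbf{IK}}$-proof of size $\exp_5(O(n))$ (Theorem 3).

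It follows that first-order logic has a non-elementary speed-up over $\mathcal H_{\mathbf{IK}}$ itself (Theorem 4). This cannot happen for classical **K**, whose theorems all have cut-free proofs of exponential size.

To our knowledge both results are new. Syntactic cut elimination for **IK** is known [20], but the usual analysis of such procedures spends one exponential per cut rank. The decision problem for **IK** has been conjectured to be non-elementary (see [6]). A hardness theorem would apply equally to first-order and modal proofs, so it would not separate them.

Our example is a modal counterpart of those of Statman [18] and Orevkov [13]. It uses Stockmeyer's nested counters [19], which have also been used for product logics [8] and for a restricted fragment of intuitionistic predicate logic [16]. Simulating binary predicates by unary marks is a familiar device; compare [10,15]. The short proofs use Gentzen's jump argument [7] and Friedman's translation [4]. The second result rests on Pitts' uniform interpolation [14]. Its closest predecessors are the elementary cut-elimination bounds of Hudelmaier [9] for propositional logic and of Baaz and Fermüller [1] for disjunction-free logic with prenex cuts.

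Section 2 recalls the proof systems and Section 3 defines $A_K$. Section 4 proves the cut-free lower bound, and Section 5 gives the first-order proofs. Section 6 treats the Hilbert system, and Section 7 concludes.

## 2 The logic IK and its proof systems

Formulas are built from atoms, $\top$ and $\bot$ with $\wedge,\vee,\supset,\Box,\Diamond$. We write $md(A)$ for the modal depth of $A$.

A *bi-relational model* consists of a pre-order $\le$, a relation $R$ and a hereditary valuation, subject to two conditions:

- if $x\le x'$ and $xRz$, then $x'Rz'$ for some $z'\ge z$;
- if $xRz$ and $z\le z'$, then $x'Rz'$ for some $x'\ge x$.

The propositional connectives are interpreted intuitionistically. A point $x$ forces $\Diamond A$ if some $R$-successor of $x$ forces $A$. It forces $\Box A$ if every $R$-successor of every $x'\ge x$ forces $A$.

**The Hilbert system.** $\mathcal H_{\mathbf{IK}}$ consists of axioms for intuitionistic propositional logic **IPL**, modus ponens, necessitation, and:

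- (k1) $\Box(A\supset B)\supset(\Box A\supset\Box B)$;
- (k2) $\Box(A\supset B)\supset(\Diamond A\supset\Diamond B)$;
- (k3) $\Diamond(A\vee B)\supset\Diamond A\vee\Diamond B$;
- (k4) $(\Diamond A\supset\Box B)\supset\Box(A\supset B)$;
- (k5) $\Diamond\bot\supset\bot$.

**The bi-nested calculus** [5]. A bi-nested sequent is $\Gamma\Rightarrow\Delta$, where $\Gamma$ is a multiset of formulas. The multiset $\Delta$ contains formulas, *implication blocks* $\langle S\rangle$ and *modal blocks* $[S]$, where $S$ is again a bi-nested sequent. A sequent is an axiom if some component has $\bot$ on the left, $\top$ on the right, or the same atom on both sides. The rules for $\wedge,\vee$ are the usual multi-conclusion ones. The other rules act bottom-up on any component $\Gamma\Rightarrow\Delta$ as follows.

| Rule | Effect |
|---|---|
| $\supset_L$ | For $A\supset B\in\Gamma$, one premiss adds $A$ to $\Delta$; the other replaces $A\supset B$ by $B$. |
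| $\supset_R$, $\Box_R$ | Replace $A\supset B$ by $\langle A\Rightarrow B\rangle$, or $\Box A$ by $\langle\,\Rightarrow[\,\Rightarrow A]\rangle$. |
| $\Diamond_L$ | Remove $\Diamond A$ from $\Gamma$ and add $[A\Rightarrow\,]$ to $\Delta$. |
| $\Box_L$, $\Diamond_R$ | For $\Box A\in\Gamma$ (resp. $\Diamond A\in\Delta$), add $A$ to the left (resp. right) of a modal block in $\Delta$. |
| trans | Copy formulas of $\Gamma$ to the left of an implication block in $\Delta$. |
| fc | For $\langle S\rangle,[T]\in\Delta$, add $[T^*]$ to $S$. Here $T^*$ is $T$ without its succedent formulas and implication blocks, at every depth. |
| bc | For $[\Lambda\Rightarrow\Theta,\langle S\rangle]\in\Delta$, add $\langle\,\Rightarrow[S]\rangle$ to $\Delta$. |

**Simpson's calculus** [17]. We use a cumulative version $\mathbf S$. In a sequent $\Gamma\Rightarrow\gamma$, the finite set $\Gamma$ contains labelled formulas $x{:}A$ and relational atoms $xRy$. The *goal* $\gamma$ is one labelled formula.

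The axioms are $\bot_L$, $\top_R$ and atomic identity. The propositional rules are the usual single-conclusion ones, and left rules keep their principal formula. Thus $\supset_L$ on $x{:}A\supset B\in\Gamma$ has premisses $\Gamma\Rightarrow x{:}A$ and $\Gamma,x{:}B\Rightarrow\gamma$. The modal rules, read bottom-up, are:

- Given $xRy\in\Gamma$, rule $\Box_L$ adds $y{:}A$ if $x{:}\Box A\in\Gamma$, and $\Diamond_R$ replaces the goal $x{:}\Diamond A$ by $y{:}A$.
- For fresh $y$, rule $\Diamond_L$ adds $xRy,\ y{:}A$ if $x{:}\Diamond A\in\Gamma$, and $\Box_R$ adds $xRy$ and replaces the goal $x{:}\Box A$ by $y{:}A$.

**First-order proofs.** The standard translation $st_x$ commutes with the propositional connectives and satisfies
$$st_x(p)=p(x),\quad st_x(\Box A)=\forall y\,(xRy\supset st_yA),\quad st_x(\Diamond A)=\exists y\,(xRy\wedge st_yA).$$
A *first-order proof of $A$* is a proof of $\forall x\,st_xA$ in Gentzen's **LJ** with cut, without equality or non-logical axioms.

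We use the known fact [3,17] that the following are equivalent: validity in bi-relational models, provability in $\mathcal H_{\mathbf{IK}}$, provability in $\mathbf S$, and first-order provability. The *size* of a proof counts symbols. Its *height* counts the sequents on a longest branch.

## 3 A family of formulas

Fix $K\ge2$ and put $N_k=\exp_k(1)$. We think of $R$ as the child relation of a tree. The root has *level* $K+1$, and the children of a node of level $k+1$ have level $k\ge 0$. We abbreviate $\Box^{K+1-k}$ by $\Box_k$ and $\Diamond^{K+1-k}$ by $\Diamond_k$.

**Definition 1.** Suppose some nodes carry the labels $b_0,b_1$. Every node of level $0$ has *value* $0$. A node of level $k+1$ *has bit $\beta$ at position* $m<N_k$ if it has a child of value $m$ labelled $b_\beta$. If it has exactly one bit $\beta_m$ at every position $m$, its value is $\sum_m\beta_m2^m$. Otherwise it has no value.

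For nodes $x,y$ of level $k$ and $i,o\in\{0,1\}$, write $x\to_{io}y$ if both have values and
$$\mathrm{val}(x)+i=\mathrm{val}(y)+oN_k .$$

Thus $\to_{00}$ is equality, $\to_{10}$ is the successor relation, and $\to_{11}$ relates the greatest value to zero. The indices are the incoming and outgoing carries of a binary addition.

We use the atoms $g,e,w,b_0,b_1,l,r,l',r',s,p_{io}$ and $q_{io,\pi}$, where $\pi$ ranges over
$$\top,\quad s\wedge w,\quad s\wedge b_1,\quad l'\wedge b_0,\quad l'\wedge b_1,\quad p_{00},\ p_{01},\ p_{10},\ p_{11}.$$
Put
$$Q_{io}(\pi)=l\supset q_{io,\pi},\qquad D^k_{io}=r\supset\Diamond\big(s\vee Q_{11}(p_{io})\big)\quad(k\ge1).$$
Let $D^0_{io}$ be $\top$ if $i=o$ and $\bot$ otherwise. At a node $x$, the formula $Q_{io}(\pi)$ is meant to say that some $y$ with $x\to_{io}y$ satisfies $\pi$.

**Definition 2.** The *clauses* are the following implications, for all $\pi$ and all $\alpha,\beta,i,j,o\in\{0,1\}$. In (C4) and (C5) we require $\alpha+i=\beta+2j$.

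| | Clauses | Levels |
|---|---|---|
| (C0) | $\Box g\supset g$ | $1,\dots,K+1$ |
| (C1) | $g\supset\Box g,\quad \Diamond w\supset g,\quad l\supset\Box l',\quad r\supset\Box r',\quad \Diamond l\supset\Box s$ | $1,\dots,K+1$ |
| (C2) | $g\supset\Box\Box e,\quad \Diamond\Diamond e\supset g$ | $2,\dots,K+1$ |
| (C3) | $\big(b_\beta\supset e\vee Q_{10}(s\wedge w)\big)\supset w\vee e$ | $0,\dots,K-1$ |
| (C4) | $r'\wedge b_\beta\wedge Q_{00}(l'\wedge b_\alpha)\wedge Q_{11}(\top)\supset p_{ij}\vee s$ | $0,\dots,K-1$ |
| (C5) | $r'\wedge b_\beta\wedge Q_{00}(l'\wedge b_\alpha)\wedge Q_{10}(p_{jo})\supset p_{io}\vee s$ | $0,\dots,K-1$ |
| (C6) | $\Diamond_kl\wedge\Diamond_k(\pi\wedge D^k_{io})\supset\Box_kq_{io,\pi}$, for $0\le k\le K$ | $K+1$ |
| (C7) | $\Diamond_k\big(b_0\wedge Q_{00}(s\wedge b_1)\big)\supset g$, for $0\le k<K$ | $K+1$ |
| (C8) | $\Diamond_KQ_{00}(\top)\supset g$ | $K+1$ |

We call the two sides of a clause its *body* and its *head*. Finally,
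$$A_K=\Big(\bigwedge\{\Box_kC : C\text{ is a clause of level }k\}\Big)\supset g .$$

The size of $A_K$ is $O(K^2)$. In backward proof search, (C0) creates nodes and (C3) writes bits at successive positions. Clauses (C4)–(C6) compare two nodes marked $l$ and $r$. Clause (C8) ends the proof once a node of level $K$ has a value. The disjuncts $e$ and $s$ in the heads switch a clause off while a comparison that it has called is running.

## 4 Long cut-free proofs

We build a model in which only (C0) can fail, and only after the tree has become very large. A non-root node counts as its own sibling.

**Definition 3.** A *state* $W$ is a tree as above, with at most $N_{K-1}$ nodes, whose nodes may carry the labels $g,w,b_0,b_1$. A node is *open* if it does not carry $g$, and *blank* if it carries none of $w,b_0,b_1$. It is *pending* if it has an open grandparent and does not carry $w$. We require:

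- (S1) No node has both bits at one position.
- (S2) The root is open, parents of open nodes are open, and children of open nodes are blank.
- (S3) If $y$ is pending, then $y$ is blank, and so is every sibling $z$ with $\mathrm{val}(z)\ge\mathrm{val}(y)$, both values being defined.

Write $W\sqsubseteq W'$ if $W'$ is obtained from $W$ by adding nodes and labels.

In a state no node of level $K$ has a value, since it would need $N_{K-1}$ children.

**Definition 4.** A *probe* on $W$ is a sequence $x_k,y_k,x_{k-1},y_{k-1},\dots$ with $k\le K$. The nodes $x_j,y_j$ have level $j$, and $x_{j-1}$ is a child of $y_j$. A probe may be empty and may stop after any term.

A *stage* is a pair $\omega=(W,\tau)$, where $\tau$ is a probe on $W$. Put $(W,\tau)\le(W',\tau')$ if either $\tau$ is empty and $W\sqsubseteq W'$, or $W=W'$ and $\tau$ is a prefix of $\tau'$.

The points of the model $\mathcal M$ are the pairs $(\omega,z)$ with $z$ a node of $\omega$. The order changes the stage and keeps the node. The relation $R$ keeps the stage and passes to a child. At $(W,\tau)$ the valuation is as follows.

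- The atoms $w,b_0,b_1$ hold as in $W$.
- If $\tau$ is non-empty, $g$ and $e$ hold everywhere. Otherwise $g$ fails exactly at open nodes, and $e$ fails exactly at their grandchildren.
- The atom $l$ holds at the $x_j$, $l'$ at their children, and $s$ at their siblings. The atom $r$ holds at the $y_j$, and $r'$ at their children.
- The atom $p_{io}$ holds at $z$ iff, for some $j$, the node $z$ is a child of $y_j$ with a value $m$, both $x_j$ and $y_j$ have bits at all positions $\ge m$, and the numbers $u,v$ written by these bits satisfy $u+i=v+o\,2^{N_{j-1}-m}$.
- The atom $q_{io,\pi}$ holds at the nodes of level $j$ iff either $y_j$ is defined, or $\tau$ ends with $x_j$ and some $y$ with $x_j\to_{io}y$ satisfies $\pi$.

The valuation is hereditary and both frame conditions hold. A formula *fails locally* at $(\omega,z)$ if it fails there in the submodel formed by the stages with the same underlying tree as $\omega$.

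**Lemma 1.** *Let $z$ be a node of level $k$ in $\omega=(W,\tau)$.*

*(a) For every clause of level $k$ other than* (C0), *at $(\omega,z)$ either the head is true or the body fails locally.*

*(b) Suppose $k\ge1$, $g$ fails at $(\omega,z)$, and $W$ has fewer than $N_{K-1}$ nodes. Then $g$ fails at a child of $z$ in some $\omega'\ge\omega$ with one more node.*

*Proof.* For (b), $\tau$ is empty and $z$ is open. Add an unlabelled child to $z$. No old value changes and all children of $z$ are blank, so the result is a state.

For (a) we use the following consequence of the definition of $q_{io,\pi}$.

$(*)$ If $\tau$ can be extended by $x_j=x$, and at the extended stage no $y$ with $x\to_{io}y$ satisfies $\pi$, then $Q_{io}(\pi)$ fails locally at $((W,\tau),x)$.

Clauses (C1) and (C2) follow directly from (S2) and the valuation.

(C3). Suppose the head fails. Then $\tau$ is empty and $z$ is pending. Let $a$ be its parent. Form $W'$ on the same tree by adding:

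- $b_\beta$ to $z$;
- $g$ to $a$ and all its descendants;
- $w$ to every child $y$ of $a$, except when $\mathrm{val}(y)$ and $\mathrm{val}(z)$ are defined and $\mathrm{val}(y)>\mathrm{val}(z)$.

The parent of $a$ is open, so $a$ is blank. Hence $a$ is the only node whose bits or value can change. Condition (S1) for $W'$ follows from (S3) for $z$ in $W$, and (S2) is clear.

For (S3), every pending node of $W'$ was pending in $W$. If it is a child of $a$, its value exceeds $\mathrm{val}(z)$, and all such children are still blank. If it is a sibling of $a$, all its siblings are blank by (S2). In the other cases nothing relevant has changed.

So $W'$ is a state. At $(W',\emptyset)$ the node $z$ forces $b_\beta$ but not $e$. Its siblings of value $\mathrm{val}(z)+1$ are blank, so $Q_{10}(s\wedge w)$ fails locally by $(*)$.

(C4), (C5). Suppose the head fails and no conjunct of the body fails locally. As $r'$ holds and $s$ fails, $z$ is a child of $y_{k+1}$ and $\tau$ ends with $y_{k+1}$. By $(*)$, $z$ has a value $m$, and $x_{k+1},y_{k+1}$ have the bits $\alpha,\beta$ at position $m$.

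In (C4), $(*)$ also gives $m=N_k-1$, so $p_{ij}$ holds at $z$. In (C5) it gives $u+j=v+o\,2^{N_k-m-1}$, where $u,v$ are the numbers written above position $m$. Then
$$(\alpha+2u)+i=(\beta+2v)+o\,2^{N_k-m},$$
so $p_{io}$ holds at $z$. Both conclusions contradict the failure of the head.

(C6). Write $k$ for the index of the clause. Suppose $\Diamond_kl$ holds and the head fails. Then $\tau$ ends with $x_k$, and $x_k\to_{io}y$ is false for every $y$ of level $k$ satisfying $\pi$. We show that $D^k_{io}$ fails locally at each such $y$.

If $k=0$, then $i\ne o$ and the formula is $\bot$. Otherwise extend $\tau$ by $y_k=y$. Now $r$ holds at $y$ and $s$ fails at its children. No node of level $k-1$ and value $0$ satisfies $p_{io}$, since this would mean $x_k\to_{io}y$. By $(*)$, $Q_{11}(p_{io})$ fails locally at every child of $y$.

(C7), (C8). If $g$ fails, then $\tau$ is empty. Apply $(*)$, using (S1) for (C7) and the absence of values at level $K$ for (C8). ∎

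**Theorem 1 (Cut-free lower bound).** *Every proof of $A_K$ in $\mathbf C_{\mathbf{IK}}$ or in $\mathbf S$ has height greater than $N_{K-1}$.*

*Proof.* If $C$ is a clause of level $k$, call $\Box^jC$ an *instruction* at the nodes of level $k+j$. Conjunctions of instructions are also instructions.

A *placement* of a bi-nested sequent assigns points of $\mathcal M$ to its components, so that modal blocks follow $R$ and implication blocks follow $\le$. At the point of each component we require:

1. Each antecedent formula is an instruction, or is implication-free and true.
2. Each succedent formula is a locally failing $\Box$-free subformula of a body, with two exceptions. Where $g$ fails we also allow $A_K$, at the root, and $\Box g$, at levels $\ge1$.

No axiom has a placement. The sequent $\Rightarrow A_K$ has one, in the state that consists of an unlabelled root.

Suppose the conclusion of a rule has a placement whose trees have at most $t<N_{K-1}$ nodes. We claim that some premiss has a placement whose trees have at most $t+1$ nodes.

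- For the $\wedge$ and $\vee$ rules, $\Box_L$, $\Diamond_L$, $\Diamond_R$ and trans, use the forcing conditions and the definition of instructions.
- In $\supset_L$ the principal formula is a clause. If its head is true, take the right premiss. Otherwise take the left one, by Lemma 1(a) or by the exception for $\Box g$.
- For $\supset_R$ on $A_K$, place the new block at the same point. Any other principal formula has an atomic antecedent and is refuted at a later stage with the same tree.
- In $\Box_R$ the principal formula is $\Box g$. Use Lemma 1(b).
- For fc, place the copied components at their original nodes, in the stage of the receiving block.
- For bc, suppose $S$ is placed at $(\omega',y)$. Place the new implication block at the parent of $y$ in $\omega'$, and place the copy of $S$ like the original.

Thus some branch begins with $N_{K-1}$ sequents that have placements, and none of these is an axiom.

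The argument for $\mathbf S$ is the same. All labels are placed in one stage, which advances at $\supset_R$ and $\Box_R$. ∎

In particular, no search strategy that writes out $\mathbf C_{\mathbf{IK}}$-proofs runs in elementary time.

## 5 Short first-order proofs

All reasoning in this section is intuitionistic. Fix a variable $\rho$ for the root. The statement "$y$ has level $k$" is the existential formula saying that an $R$-path of length $K+1-k$ leads from $\rho$ to $y$. Quantifying over level $K+1$ means instantiating with $\rho$.

We first extract from the clauses a theory with binary predicates $C_{io}$ and ternary predicates $P_{io}$. There is a copy of these predicates for each level, and we suppress that index.

**Definition 5.** The theory $\Theta_K$ has the following axioms. In (T2)–(T5), $0\le k<K$; the variables $x,y,z$ have level $k$, the variables $a,a'$ level $k+1$, and $u$ level $k+2$.

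- (T1) $\neg g(\rho)$. For $a$ of level $\ge1$, $g(a)\leftrightarrow\forall y(aRy\supset g(y))$.
- (T2) If $uRa$ and $aRy$, then $w(y)\supset g(a)$ and
$$\big(b_\beta(y)\supset g(u)\vee\exists z(aRz\wedge C_{10}(y,z)\wedge w(z))\big)\supset w(y)\vee g(u).$$
- (T3) If $aRy$ and $aRz$, then $\neg\big(C_{00}(y,z)\wedge b_0(y)\wedge b_1(z)\big)$.
- (T4) Suppose $aRx$, $a'Ry$, $b_\alpha(x)$, $b_\beta(y)$, $C_{00}(y,x)$ and $\alpha+i=\beta+2j$. Then
$$C_{11}(y,z)\supset P_{ij}(a,a',y),\qquad C_{10}(y,z)\wedge P_{jo}(a,a',z)\supset P_{io}(a,a',y).$$
- (T5) $a'Ry\wedge C_{11}(y,z)\wedge P_{io}(a,a',z)\supset C_{io}(a,a')$.
- (T6) At level $0$, $C_{00}(x,y)$ and $C_{11}(x,y)$. At level $K$, $\neg C_{00}(x,y)$.

**Lemma 2.** *A refutation of $\Theta_K$ of size $n$ yields a first-order proof of $A_K$ of size polynomial in $n+K$.*

*Proof.* Assume the translation at $\rho$ of the antecedent of $A_K$, and put $G=g(\rho)$. Read
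$$C_{io}(x,y)\ \text{ as }\ l(x)\supset st_y(D^k_{io}),$$
$$P_{io}(a,a',z)\ \text{ as }\ l(a)\wedge r(a')\supset p_{io}(z)\vee st_{a'}(\Diamond s).$$
For $x,y$ of level $k$, clause (C6) gives:

$(\dagger)$ If $C_{io}(x,y)$ and $l(x)\supset st_y(\pi)$, then $st_x(Q_{io}(\pi))$.

We first check the axioms with each $\neg\varphi$ read as $\varphi\supset G$.

Axiom (T1) and the first half of (T2) come from (C0) and (C1). For the second half, (C2) gives $e(y)\leftrightarrow g(u)$, and (C1) gives $l(y)\supset s(z)$ for siblings. Now apply $(\dagger)$ and (C3). Axiom (T3) follows in the same way from (C7). Axiom (T6) follows from the definition of $D^0_{io}$, and from $(\dagger)$ and (C8).

For (T4) and (T5), assume $l(a)$ and $r(a')$. If $\Diamond s$ holds at $a'$, the conclusions are immediate. We may therefore read a premiss $P(a,a',z)$ as $p(z)$. Then (T4) follows from (C1), $(\dagger)$, (C4) and (C5), while (T5) follows from $(\dagger)$.

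Now apply Friedman's translation to the refutation: replace $\bot$ by $G$, and every other atomic formula $\varphi$ by its reading disjoined with $G$. This preserves derivability with polynomial overhead, and $G$ implies every translated formula. A formula built with $\wedge,\vee,\exists$ alone becomes equivalent to its reading disjoined with $G$.

The translated axioms therefore follow from those just checked. In the nested premisses of (T1) and (T2) the extra disjunct $G$ is absorbed, because by (C1) it implies $g$ at every node that has a level. We obtain $G$. ∎

To refute $\Theta_K$ we define numbers inside it. Every node of level $0$ is a *$0$-number*, and at this level $\approx$ is $\top$ and $<$ is $\bot$. At level $k+1$, let $m,m'$ range over $k$-numbers, which we call *positions*. Then:

- $a(m)=\beta$ means that $a$ has a child $y$ that is a $k$-number with $y\approx m$ and $b_\beta(y)$;
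- $a$ is a *$(k+1)$-number* if it has level $k+1$ and $\forall m\,(a(m)=0\vee a(m)=1)$;
- $a\approx a'$ means that at every position both have bit $0$ or both have bit $1$;
- $a<a'$ means that for some *deciding position* $m$ we have $a(m)=0$ and $a'(m)=1$, and the bits agree at all $m'>m$.

Write $\nabla_a\varphi$ for $(\varphi\supset g(a))\supset g(a)$. We have $\varphi\supset\nabla_a\varphi$. Moreover, given $\nabla_a\varphi$, we may assume $\varphi$ when proving $g(a)$ or any $\nabla_a\psi$. By (T1):

$(\ddagger)$ If $\varphi$ does not depend on $a$, and $\nabla_a\varphi$ holds for all $a$ of some level, then $\neg\neg\varphi$.

Indeed, $\neg\varphi$ gives $g$ throughout that level, and hence $g(\rho)$.

Let $\mathrm{Ord}_k$ be the conjunction of the following statements about $k$-numbers.

- (O1) The relation $\approx$ is an equivalence, $<$ is a strict order compatible with it, and $x<y\vee x\approx y\vee y<x$.
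- (O2) There are least and greatest numbers, and every number is least or has an immediate predecessor.
- (O3) If $x\approx y$, then $C_{00}(x,y)$. If $x$ immediately precedes $y$, then $C_{10}(x,y)$. If $x$ is greatest and $y$ least, then $C_{11}(x,y)$.
- (O4) Every $a$ of level $k+1$ satisfies $\nabla_a(a\text{ is full})$. Here *full* means that every $k$-number is equivalent to a $k$-number that is a child of $a$.

Let $\mathrm{Ind}_k(\varphi)$ be the induction principle $\forall x\big((\forall y{<}x\,\varphi(y))\supset\varphi(x)\big)\supset\forall x\,\varphi(x)$ over $k$-numbers.

**Lemma 3.** *For $k<K$, the theory $\Theta_K$, together with $\mathrm{Ord}_k$ and the scheme $\mathrm{Ind}_k$, proves each $\mathrm{Ind}_{k+1}(\varphi)$ and proves $\neg\neg\mathrm{Ord}_{k+1}$.*

*Proof.* By (O2) we have stepwise upward induction on positions. We can also carry a property $\psi$ stepwise down from the greatest positions to a least one. For this, use upward induction on "$\psi(m)$ implies that $\psi$ holds at some least position". Upward induction further shows that a decidable $\approx$-invariant property of positions either holds nowhere or has least and greatest instances.

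*Order.* By (T3) and (O3), a $(k+1)$-number has exactly one bit at each position, so its bits are decidable. Then (O1) for $k+1$ is the usual property of the lexicographic order. Trichotomy follows by searching for the greatest position at which two numbers differ.

*Induction.* Assume the antecedent of $\mathrm{Ind}_{k+1}(\varphi)$. Write $a<_mb$ if $a<b$ with deciding position $\ge m$, and $a<^+_mb$ if the deciding position is $>m$. Put
$$J(m)=\forall b\,\big((\forall a<_mb\ \varphi(a))\supset\varphi(b)\big),$$
and define $J^+(m)$ in the same way with $<_m^+$. For least $m$, $J(m)$ is our assumption.

We show that $J(m)$ implies $J^+(m)$. Suppose $\varphi$ holds for all $a<^+_mb$. By $J(m)$ it suffices to treat those $a<b$ whose deciding position is $m$. Such an $a$ has $a(m)=0$, so every $a'<_ma$ satisfies $a'<^+_mb$. A second use of $J(m)$ gives $\varphi(a)$.

If $m$ immediately precedes $m'$, then $J^+(m)$ is equivalent to $J(m')$. Thus one instance of $\mathrm{Ind}_k$ yields $J^+(m)$ for a greatest $m$, which says $\forall b\,\varphi(b)$.

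*Construction.* Let $\chi$ be a decidable $\approx$-invariant assignment of bits to positions, and let $u$ have level $k+2$. We claim
$$\nabla_u(\text{some child of }u\text{ is a number with the bits }\chi).\tag{1}$$
Assume that the existence of such a child implies $g(u)$. By (T1) it suffices to prove $g(a)$ for an arbitrary child $a$ of $u$. By (O4) we may assume that $a$ is full. We prove the following by downward induction on $m$:

> If $a(m')=\chi(m')$ for all $m'<m$, then $w(y)\vee g(u)$ holds for every $k$-number $y\approx m$ that is a child of $a$.

Apply (T2) with $\beta=\chi(m)$. Under the assumption $b_\beta(y)$, the node $a$ has the bits $\chi$ up to and including $m$. If $m$ is greatest, we obtain $g(u)$. If $m$ immediately precedes $m^+$, choose a child $z\approx m^+$. The induction hypothesis gives $w(z)\vee g(u)$, and (O3) gives $C_{10}(y,z)$, as (T2) requires.

At a least position we obtain $w(y)\vee g(u)$ for some child $y$ of $a$. Either disjunct gives $g(a)$. This proves (1).

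*Existence of all numbers.* A number $b$ either has only zero bits or has a least position with bit $1$. In the second case, flipping the bits up to and including that position defines an assignment $b-1$. Any number with these bits immediately precedes $b$. For $\approx$-invariant $\varphi$ it follows that
$$\forall b\,\nabla_u\varphi(b)\supset\nabla_u\forall b\,\varphi(b).\tag{2}$$
To see this, prove $\nabla_u\forall a\le b\,\varphi(a)$ by $\mathrm{Ind}_{k+1}$, using (1) to obtain $b-1$. Then use (1) to obtain a number with only ones.

Now (1) and (2) give (O4) for $k+1$. They also give $\nabla_u\mathrm{Ex}$, where $\mathrm{Ex}$ says that the all-zero and all-one numbers exist and that $b-1$ exists for every non-zero $b$. By $(\ddagger)$ we have $\neg\neg\mathrm{Ex}$. As $\mathrm{Ex}$ implies (O2), it remains to derive (O3) from it.

*Comparison.* Under $\mathrm{Ex}$, the three cases of (O3) for $a,a'$ are binary additions with $(i,o)=(0,0)$, $(1,0)$ and $(1,1)$. In each case the carry $\kappa(m)$ into position $m$ is decidable. It is constant in the first and third cases. In the second it is $1$ up to and including the least position where $a'$ has bit $1$, and $0$ above.

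Downward induction, using (T4) and (O3) for $k$, gives $P_{\kappa(m)o}(a,a',y)$ for every child $y$ that witnesses the bit of $a'$ at $m$. Then (T5) gives $C_{io}(a,a')$. ∎

**Theorem 2 (First-order upper bound).** *$A_K$ has a first-order proof of size $2^{O(K)}$. In particular, $A_K$ is valid.*

*Proof.* At level $0$, the scheme $\mathrm{Ind}_0$ and (O1) are trivial, and (O3) follows from (T6). For $a$ of level $1$, (T1) gives $\nabla_a\exists y\,aRy$. This yields (O4) and, by $(\ddagger)$, the double negation of (O2).

Since we aim at a contradiction, Lemma 3 lets us assume $\mathrm{Ord}_0,\dots,\mathrm{Ord}_K$ in succession. The last of these provides a $K$-number $x$ with $C_{00}(x,x)$, contradicting (T6).

The definitions at level $k+1$ use those at level $k$ a bounded number of times, so they have size $2^{O(K)}$. Apart from polynomial bookkeeping of levels, Lemma 3 is a fixed derivation scheme with boundedly many uses of induction. An instance $\mathrm{Ind}_{k+1}(\varphi)$ needs one instance $\mathrm{Ind}_k(J)$, where $|J|\le O(|\varphi|)+2^{O(K)}$. Each use of induction thus unfolds into at most $K$ derivations of size $2^{O(K)}$. Lemma 2 completes the proof. ∎

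## 6 Relations with the Hilbert system

We now show that Theorem 1 cannot be evaded by using modal lemmas. Fix any formula $A$ and an $\mathcal H_{\mathbf{IK}}$-proof of it with $n$ distinct subformulas. We may assume that its lines $C_1,C_2,\dots$ are distinct, so there are at most $n$ of them.

For each subformula $B$ of $A$ take two new atoms, an *input name* $B^\bullet$ and an *output name* $B^\circ$. For $*\in\{\bullet,\circ\}$, put $\delta(B^*)=B$ if $B$ is an atom or a constant. Otherwise put
$$\delta((B\wedge C)^*)=B^*\wedge C^*,\qquad \delta((B\vee C)^*)=B^*\vee C^*,$$
$$\delta((\Box B)^*)=\Box B^*,\qquad \delta((\Diamond B)^*)=\Diamond B^*,$$
$$\delta((B\supset C)^\bullet)=B^\circ\supset C^\bullet,\qquad \delta((B\supset C)^\circ)=B^\bullet\supset C^\circ.$$
Let $H$ consist of the formulas $a\supset\delta(a)$ for input names $a$ and $\delta(a)\supset a$ for output names $a$. Its modal depth is at most one.

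### 6.1 From Hilbert proofs to interpolants

In this subsection $\vdash$ denotes consequence in **IPL**. We need Pitts' theorem [14] with a size bound, so we include a proof. It follows the semantic approach (see [21]), with formulas in the style of de Jongh's.

**Lemma 4.** *Let $\Sigma$ be a subformula-closed set of $m$ propositional formulas. Let $T\subseteq\Sigma$, and let $P\subseteq\Sigma$ be a set of atoms. For each $B\in\Sigma$ there are formulas $E(B),U(B)$ over $P$, with $2^{O(m)}$ distinct subformulas, such that for all $\psi$ over $P$*
$$T,B\vdash\psi\iff E(B)\vdash\psi,\qquad T,\psi\vdash B\iff\psi\vdash U(B).$$

*Proof.* A *type* is the set of members of $\Sigma$ forced at a world of a Kripke model of $T$. With $t,u$ ranging over types, define by downward induction on $t$:
$$F_t=\bigvee(P\setminus t)\ \vee\bigvee_{\substack{B\supset C\in\Sigma\setminus t\\ B\notin t}}\ \ \bigwedge_{\substack{u\supseteq t\cup\{B\}\\ C\notin u}}(E_u\supset F_u),$$
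$$E_t=\bigwedge(P\cap t)\wedge\Big(F_t\supset\bigvee_{u\supsetneq t}E_u\Big).$$
Put $E(B)=\bigvee_{t\ni B}E_t$ and $U(B)=\bigwedge_{t\not\ni B}(E_t\supset F_t)$. The size bound is clear.

We claim that in a model of $T$ every world of type $t$ forces $E_t$ and does not force $F_t$. Argue by downward induction. If $B\supset C\notin t$ and $B\notin t$, some later world has a type $u\supseteq t\cup\{B\}$ with $C\notin u$. That world refutes $E_u\supset F_u$. Hence $F_t$ fails at all worlds of type $t$. A later world that forces $F_t$ therefore has a type $u\supsetneq t$, and so forces $E_u$.

The claim gives $T,B\vdash E(B)$ and $T,U(B)\vdash B$, and thus both implications from right to left.

For the converses, take any Kripke model over $P$. Form a new model from the pairs $(v,t)$ with $v\Vdash E_t$ and $v\nVdash F_t$. Order them componentwise, and let $(v,t)$ force the atoms in $t$.

If $v\Vdash E_t$, then a maximal $u\supseteq t$ with $v\Vdash E_u$ gives such a pair $(v,u)$. So the first projection is a bounded morphism, and $(v,t)$ and $v$ force the same formulas over $P$.

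Moreover, $(v,t)$ has type $t$. In the induction on formulas the only non-trivial case is $B\supset C\notin t$ with $B\notin t$. There $v\nVdash F_t$ supplies a later pair $(v',u)$ with $B\in u$ and $C\notin u$.

Thus a world forcing $E(B)$ agrees over $P$ with a world forcing $T$ and $B$. Likewise, a world not forcing $U(B)$ lies below one that agrees over $P$ with a world forcing $T$ but not $B$. This proves the converses. ∎

**Proposition 1.** *There are modality-free formulas $I_0=\top,\ I_1,\dots,I_n=A^\circ$, each with $2^{O(n)}$ distinct subformulas, such that $\bigwedge H\wedge\Box I_i\supset I_{i+1}$ is valid for all $i<n$.*

*Proof.* For a formula $B$ occurring in the Hilbert proof, let $\hat B$ result from treating its maximal modal subformulas as new atoms. Let $T_i$ consist of:

- the formulas $\hat C_j$ with $j\le i$;
- the formulas $B^\bullet\supset\hat B$ and $\hat B\supset B^\circ$, for all subformulas $B$ of $A$ with $md(B)<i$.

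Apply Lemma 4 to $T_i$, with $P$ the set of names. Take for $\Sigma$ the $O(n)$ formulas consisting of $\top$, the names, all $\hat B$, and the members of $T_i$. Put $I_i=E(\top)$. Since $T_0$ is empty we may take $I_0=\top$. Since $T_n\vdash A^\circ$ we may weaken $I_n$ to $A^\circ$.

Fix $i<n$, and write $E(B),U(B)$ for the interpolants of $\hat B$ with respect to $T_i$. Let $\sigma$ substitute $\Box U(B)$ for the atom standing for $\Box B$, and $\Diamond E(B)$ for the atom standing for $\Diamond B$. We have $T_{i+1}\vdash I_{i+1}$, and $\sigma$ fixes $I_{i+1}$. It therefore suffices to derive $\sigma(T_{i+1})$ from $H$ and $\Box I_i$.

First, $\sigma\hat C_j$ is valid for $j\le i+1$, by induction on $j$. Propositional axioms and modus ponens are preserved. If $C_j=\Box C_l$ with $l<j$, then $\hat C_l\in T_i$, so $\vdash U(C_l)$. Each of (k1)–(k5) becomes a consequence of an instance of the same axiom, because Lemma 4 gives respectively
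$$U(B\supset C)\vdash U(B)\supset U(C),\qquad U(B\supset C)\vdash E(B)\supset E(C),$$
$$E(B\vee C)\vdash E(B)\vee E(C),\qquad E(B)\supset U(C)\vdash U(B\supset C),\qquad E(\bot)\vdash\bot.$$

Second, $H$ and $\Box I_i$ imply $B^\bullet\supset\sigma\hat B$ and $\sigma\hat B\supset B^\circ$ whenever $md(B)\le i$. We use induction on $B$. The propositional cases follow from $H$. If $B$ is $\Box C$ or $\Diamond C$, then $md(C)<i$, and Lemma 4 gives
$$C^\bullet\vdash U(C),\qquad I_i\vdash U(C)\supset C^\circ,\qquad I_i\vdash C^\bullet\supset E(C),\qquad E(C)\vdash C^\circ.$$
Apply (k1) or (k2), and then $H$. ∎

Uniformity is essential here. The formula $I_i$ depends only on $T_i$, so the size bounds do not compound along the chain.

### 6.2 Modality-free cuts

Let $\mathbf S^+$ extend $\mathbf S$ with two bottom-up rules. Rule $\delta_L$ adds $x{:}\delta(a)$ when the antecedent contains $x{:}a$ for an input name $a$. Rule $\delta_R$ replaces the goal $x{:}a$ by $x{:}\delta(a)$ for an output name $a$. We write $\vdash_h$ for provability with height at most $h$.

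**Definition 6.** The labelled formulas *evident* in $\Gamma$ are defined inductively.

- The members of $\Gamma$ and all $x{:}\top$ are evident.
- A conjunction is evident if both conjuncts are, and a disjunction if one disjunct is.
- An implication is evident if its consequent is.
- The formula $x{:}\Diamond B$ is evident if $y{:}B$ is, for some $xRy\in\Gamma$.

**Lemma 5.** *The following hold in $\mathbf S$ and in $\mathbf S^+$.*

*(a) If $f$ is a map on labels with $f(\Gamma)\subseteq\Gamma'$, then $\vdash_h\Gamma\Rightarrow\gamma$ implies $\vdash_h\Gamma'\Rightarrow f(\gamma)$.*

*(b) If all members of $\Phi$ are evident in $\Gamma$, then $\vdash_h\Gamma,\Phi\Rightarrow\gamma$ implies $\vdash_h\Gamma\Rightarrow\gamma$.*

*(c) The rules $\wedge_R$ and $\supset_R$ are invertible without increase of height.*

*(d) If $a$ is an output name, $\vdash_j\Gamma\Rightarrow x{:}a$ and $\vdash_k\Gamma,x{:}a\Rightarrow\gamma$, then $\vdash_{j+k}\Gamma\Rightarrow\gamma$.*

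*Proof.* Parts (a)–(c) are inductions on height. In (b), suppose the principal formula lies in $\Phi\setminus\Gamma$. Then some premiss has the same goal and adds only evident formulas. For $\Diamond_L$ we first use (a) to map the fresh label to the existing witness.

For (d), no left rule acts on $x{:}a$. Delete it from the second proof, and attach weakenings of the first proof at the axioms that used it. ∎

The next lemma says that a cut on a fixed modality-free formula increases height only polynomially, whatever modal reasoning surrounds it. The implication case is inspired by the treatment of nested implications in [2,9].

**Lemma 6.** *Let $X$ be modality-free with at most $s$ distinct subformulas, and let $h\ge2$. In $\mathbf S^+$, if $\vdash_h\Gamma\Rightarrow x{:}X$ and $\vdash_h\Gamma,x{:}X\Rightarrow\gamma$, then $\Gamma\Rightarrow\gamma$ has a proof of height at most $h^{4^{2^s}}$.*

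*Proof.* We omit the label $x$, and we weaken and rename fresh labels tacitly. Let $\mu$ be the number of subformulas of $X$ that are not evident in $\Gamma$. Put $c_0=1$ and $c_\mu=4c_{\mu-1}^2$, so that $c_\mu=4^{2^\mu-1}$. We prove the bound $h^{c_\mu}$ by induction on $\mu$.

If $X$ is evident, use Lemma 5(b). Otherwise the induction hypothesis covers two kinds of *smaller cuts* over any $\Gamma'\supseteq\Gamma$:

- cuts on proper subformulas of $X$;
- cuts on $X$, when a further subformula of $X$ is evident in $\Gamma'$.

Put $c=c_{\mu-1}$ and $m=h^c$. We must stay within height $m^{4c}$.

If $X$ is an output name, use Lemma 5(d).

Suppose $X$ is another atom, $\bot$, or a disjunction. Follow the first proof upwards through left rules, replacing the goal $X$ by $\gamma$ and leaving the left premisses of $\supset_L$ alone. At an identity axiom on $X$, attach the second proof. At $\vee_R$, make a smaller cut on the chosen disjunct; Lemma 5(b) supplies its second premiss. The height is at most $h+m$.

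If $X$ is a conjunction, Lemma 5(b,c) and two smaller cuts give height $m^c$.

Finally let $X=B\supset C$. If $B$ is evident, Lemma 5(b,c) gives $\vdash_h\Gamma\Rightarrow C$ and $\vdash_h\Gamma,C\Rightarrow\gamma$, and a smaller cut suffices. Otherwise $B$ belongs to the set $\Phi$ of proper subformulas of $X$ that are not evident in $\Gamma$.

*Claim.* Let $\Gamma'\supseteq\Gamma$ and $k\le h$. Suppose that
$$\vdash_h\Gamma',X\Rightarrow\gamma'\qquad\text{and}\qquad\vdash_k\Gamma',X\Rightarrow\theta,$$
where $\theta=\gamma'$ or $\theta\in\Phi$. Then $\Gamma'\Rightarrow\gamma'$ has a proof of height at most $(m+1)^c+k(m+1)$.

We use induction on $k$. If a further subformula of $X$ is evident in $\Gamma'$, a smaller cut gives height $m$. Otherwise consider the last inference of the proof with goal $\theta$.

1. It is $\bot_L$, or a left rule not acting on $X$. Apply the claim to the premisses and repeat the inference with goal $\gamma'$. For the left premiss of $\supset_L$, take both goals in the claim to be the goal of that premiss.
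2. It is $\supset_L$ on $X$. Apply the claim to the left premiss, with $\theta=B$.
3. It is an axiom or right rule acting on $\theta=\gamma'$. Apply the claim to each premiss, with its own goal in both roles, and repeat the inference.
4. It acts on $\theta\in\Phi$. It is not an axiom, since $\theta$ is not evident in $\Gamma'$. There are three subcases.
   - For $\wedge_R$ or $\vee_R$, some premiss has its goal in $\Phi$. Apply the claim to that premiss.
   - For $\delta_R$ on $a$, apply the claim to the premiss with $\delta(a)$ in both roles, and infer $\Gamma'\Rightarrow a$. A smaller cut gives $\vdash_m\Gamma',a\Rightarrow\gamma'$. Combine the two by Lemma 5(d). The added height is at most $m+1$.
   - For $\supset_R$ on $Y\supset Z$, we have $Z\in\Phi$. If $Y$ is evident, delete it from the premiss and apply the claim with $\theta=Z$. Otherwise smaller cuts on $X$ give $\vdash_m\Gamma',Y\Rightarrow Z$ and $\vdash_m\Gamma',Y\supset Z\Rightarrow\gamma'$. Rule $\supset_R$ and a smaller cut on $Y\supset Z$ then give height $(m+1)^c$.

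This proves the claim. Taking $\Gamma'=\Gamma$, $\theta=\gamma'=\gamma$ and $k=h$ gives height at most $(m+1)^c+h(m+1)\le m^{4c}$. ∎

### 6.3 From interpolants to bi-nested proofs

**Lemma 7.** *Let $\Xi\cup\{C\}$ have modal depth at most one and $s$ distinct subformulas. If $\bigwedge\Xi\supset C$ is valid, then $x{:}\Xi\Rightarrow x{:}C$ has an $\mathbf S$-proof of height $2^{O(s)}$.*

*Proof.* The sequent is provable, by completeness and Lemma 5. Choose a proof in which every subproof has minimal height. Its labels are $x$ and children of $x$.

The *profile* of a sequent consists of the set of antecedent formulas at $x$, together with the downward closure of the family of antecedent sets at the children. Along a branch the profile only grows, so it changes at most $s+2^s$ times.

Record also the goal formula, whether its label is $x$, and, if not, the antecedent set at that label. There are at most $s(2^s+1)$ such records.

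Two sequents with the same profile and record map into each other as in Lemma 5(a). By minimality they cannot lie on one branch. ∎

**Theorem 3 (Elementary simulation).** *If $A$ has an $\mathcal H_{\mathbf{IK}}$-proof with $n$ distinct subformulas, then it has proofs in $\mathbf S$ and in $\mathbf C_{\mathbf{IK}}$ of height $\exp_4(O(n))$ and size $\exp_5(O(n))$.*

*Proof.* Take the formulas $I_i$ of Proposition 1, and put $\Xi_i=x{:}H\cup\{x{:}\Box I_i\}$. By Lemma 7, $\Xi_i\Rightarrow x{:}I_{i+1}$ has an $\mathbf S$-proof of height $d=\exp_2(O(n))$. By Lemma 6, a cut on a name or on some $I_i$ raises a height bound $h\ge2$ to at most $h^c$, where $c=\exp_3(O(n))$.

Suppose $\Rightarrow x{:}I_i$ has an $\mathbf S^+$-proof of height at most $h_i\ge2$. We show by induction on $k$ that an $\mathbf S$-proof of $\Xi_i,\Gamma\Rightarrow\gamma$ of height $k$ yields an $\mathbf S^+$-proof of $\Gamma\Rightarrow\gamma$ of height at most $h_i^{(2c)^k}$.

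- Inferences that do not act on $\Xi_i$ are repeated.
- An application of $\supset_L$ to a member of $H$ becomes a $\delta$-rule followed by a cut on a name.
- An application of $\Box_L$ to $x{:}\Box I_i$ becomes a cut on some $y{:}I_i$. Its first premiss is supplied by Lemma 5(a).

Each step raises the bound from $h$ to at most $(h+1)^c\le h^{2c}$, as required. Starting with $h_0=2$, we obtain an $\mathbf S^+$-proof of $\Rightarrow x{:}A^\circ$ of height
$$h\le 2^{(2c)^{dn}}=\exp_4(O(n)).$$

In this proof every antecedent formula is $a$ or $\delta(a)$ for an input name $a$, and every goal is $a$ or $\delta(a)$ for an output name $a$. So no identity axiom acts on a name. Replace $B^\bullet$ and $B^\circ$ by $B$ throughout. The $\delta$-steps become repetitions, and we get an $\mathbf S$-proof of $A$ of height at most $h$.

We pass to $\mathbf C_{\mathbf{IK}}$ by the method used in [5] for nested sequents. Read each tree of labels as a tree of modal blocks, and argue by induction on height. Weakening by formulas, blocks or a surrounding context preserves height in $\mathbf C_{\mathbf{IK}}$. Principal formulas that $\mathbf C_{\mathbf{IK}}$ discards can first be discarded in $\mathbf S$, by Lemma 5(b). Each rule other than $\supset_R$ and $\Box_R$ then takes one step.

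For these two rules, create the implication block and fill it by trans and fc. Lift it to the parent by bc, and repeat until the root is reached. After $O(h)$ steps the root has an implication block containing the translated premiss, so weakening applies.

The resulting height is $O(h^2)$. Each rule has at most two premisses and enlarges a sequent by at most a constant factor. This gives the size bound. ∎

**Theorem 4 (Speed-up).** *For $K\ge5$, the formula $A_K$ has a first-order proof of size $2^{O(K)}$, but every $\mathcal H_{\mathbf{IK}}$-proof of it has $\Omega(\exp_{K-5}(1))$ distinct subformulas. Hence no elementary function of first-order proof size bounds the size of shortest proofs in $\mathcal H_{\mathbf{IK}}$, $\mathbf S$ or $\mathbf C_{\mathbf{IK}}$.*

*Proof.* The upper bound is Theorem 2. If a Hilbert proof of $A_K$ has $n$ distinct subformulas, Theorems 1 and 3 give $\exp_{K-1}(1)<\exp_4(O(n))$. ∎

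## 7 Conclusion and future work

We have located the bi-nested calculus with respect to the two systems that define **IK**. It simulates the Hilbert system within five exponentials, while first-order logic is non-elementarily more efficient than both. Since we count only distinct subformulas, allowing abbreviations in Hilbert proofs does not affect the result.

We do not claim that five exponentials are necessary. Also, the tower in Theorem 4 has height logarithmic in the size of the first-order proof, and a more economical formalisation might make it higher. Finally, the clauses of $A_K$ rely on disjunction, and their short proofs rely on lemmas that compare nodes on different branches. It would be interesting to know whether the speed-up survives without disjunction, and whether converse modalities alone suffice to produce it.
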